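# The Sampling Time of a Gentle Thermostat

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how long the Nosé–Hoover–Langevin thermostat must be run in order to sample $n$ harmonic oscillators with distinct frequencies. The process is started in equilibrium, and we measure the mean square error of time averages of polynomial observables of bounded degree. We bound the sampling time explicitly in terms of the frequencies and the two thermostat parameters, with a constant independent of $n$. When the ratio of the extreme frequencies is bounded, we determine up to constants the shortest sampling time that any choice of parameters can achieve. It is the reciprocal of the smallest frequency spacing plus the largest Coulomb force that the frequencies exert on one of their number. For the clamped harmonic chain the shortest time is of order $n^2$. With the conventional scaling (thermostat mass proportional to $n$, fixed thermostat friction) it takes time of order $n^3$ to sample the energy of the highest mode, although the kinetic energy is sampled in time of order one. The sharpest lower bounds come from approximate integrals of Gaudin type.

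**Keywords** Nosé–Hoover–Langevin thermostat · Autocorrelation time · Non-resonance · Harmonic chain · Approximate integrals

## 1 Introduction

A thermostat is useful only if its time averages converge within a run of affordable length. For a device that acts on all degrees of freedom through a single variable, it is natural to ask how this length grows with the size of the system.

Consider the Nosé–Hoover–Langevin thermostat of Samoletov, Dettmann and Chaplain [17] and Leimkuhler, Noorizadeh and Theil [11]. We apply it to a positive definite quadratic Hamiltonian with frequencies $0<\omega_1<\dots<\omega_n$, $n\ge2$. In normal mode coordinates, with $x_k=\omega_kq_k$ and unit temperature, it reads

$$dx_k=\omega_kp_k\,dt,\qquad dp_k=-\omega_kx_k\,dt-\xi p_k\,dt,\tag{1}$$

$$d\xi=\frac1\mu\,(|p|^2-n)\,dt-\frac12\mu\sigma^2\xi\,dt+\sigma\,dW,\tag{2}$$

where $\mu,\sigma>0$. The measure $\rho\propto\exp(-\frac12(|x|^2+|p|^2+\mu\xi^2))$ is invariant, and we always start the process from it. For a nonconstant observable $f(x,p)$ define the relative error and the *sampling time* by

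$$\operatorname{err}_f(T)=\frac{\operatorname{Var}\big(T^{-1}\int_0^Tf(x(t),p(t))\,dt\big)}{\operatorname{Var}_\rho f},\qquad \tau(f)=\sup_{T>0}\,T\operatorname{err}_f(T).$$

Thus a run of any length $T$ is worth at least $T/\tau(f)$ independent samples. Let $\tau_d$ be the supremum of $\tau(f)$ over nonconstant real polynomials of degree at most $d$. Worst-case autocorrelation times of this kind have been studied for Langevin dynamics in [18].

It is shown in [11] that (1)–(2) is ergodic when the frequencies are distinct, and that ergodicity can fail when they coincide. The proof uses a number of Lie brackets that grows with $n$ and gives no rate. The evidence for fast convergence in [11] is numerical and concerns small systems. Leimkuhler, Noorizadeh and Penrose [10] compared the convergence rate of the kinetic energy with the perturbation of the dynamics, and found an advantage over Langevin dynamics proportional to $n$. Frank and Gottwald [2] identified the limit of strong noise.

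Rigorous rates are available for related models. Herzog [6] and Leimkuhler, Sachs and Stoltz [12] treat adaptive Langevin dynamics, and [12] gives the dependence of the asymptotic variance on the parameters. There, however, every momentum is driven by its own noise. Becker and Menegaki [1] find the dependence on $n$ of the spectral gap for harmonic networks with Langevin baths at the boundary, where the equations are linear. For deterministic Nosé–Hoover dynamics with large $\mu$, Legoll, Luskin and Moeckel [9] show that ratios of actions are integrals of the averaged equations. None of these works estimates the sampling time of (1)–(2).

Our results are expressed through

$$\kappa=\tfrac12\mu^2\sigma^2,\qquad \delta=\min_k(\omega_{k+1}-\omega_k),\qquad X_k=\sum_{l\ne k}\frac1{\omega_k-\omega_l},\qquad \Lambda=\frac1\delta+\max_k|X_k| .\tag{3}$$

Theorem 1 bounds $\tau_d$ from above and below for all distinct frequencies and all parameters. Theorem 2 shows that, if $\omega_n/\omega_1$ is bounded, the infimum of $\tau_d$ over $\mu$ and $\sigma$ is of order $\Lambda$ for each fixed $d\ge2$. Theorem 3 treats the clamped chain, the example proposed in [11]. There the infimum is of order $n^2$, and $\tau_d$ is of order $\kappa+n^4/\kappa$ whenever $n+\mu$ is at most a constant multiple of $\kappa$.

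The upper bounds hold for every run length, so they also bound the asymptotic variance. The lower bounds concern finite runs: for an explicit quadratic $f$, the error stays above a fixed constant for all $T$ up to a fixed fraction of the stated time.

## 2 Equations of Motion and Time Averages

Put $z_k=(x_k,p_k)$, $H_k=\frac12|z_k|^2$, $H=\sum_kH_k$ and $K=|p|^2-n$. Let $\zeta=\mu\xi$ and $\partial=\partial/\partial\zeta$. Means $\langle\cdot\rangle$, inner products, norms and adjoints refer to $L^2(\rho)$. We write $F(t)$ for the value of $F$ along the stationary process, and use $\|\cdot\|$ also for the $L^2$ norm of random variables. The relation $a\lesssim a'$ means $a\le Ca'$, where $C$ depends only on the degree $d$ and on the constant $b$ of Theorems 2 and 3. We write $a\asymp a'$ if also $a'\lesssim a$.

With

$$A=\sum_k\omega_k(p_k\partial_{x_k}-x_k\partial_{p_k}),\qquad Y=\sum_kp_k\partial_{p_k},$$

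we have $A^*=-A$, $Y^*=K-Y$ and $\partial^*=\xi-\partial$. The generator of (1)–(2) is

$$L=\mathcal A-\kappa\,\partial^*\partial,\qquad \mathcal A=A-\xi Y+K\partial=-\mathcal A^* .$$

The process does not explode, since $L(H+\frac12\mu\xi^2)=-n\xi-\kappa\xi^2+\kappa/\mu$ is bounded above. Its time reversal is the diffusion with generator $L^*=-\mathcal A-\kappa\partial^*\partial$, which is the image of $L$ under $(p,\xi)\mapsto(-p,-\xi)$. Given $\xi(\cdot)$, each $z_k$ solves a homogeneous linear equation. Hence the set $U=\{z_k\neq0\text{ for all }k\}$, which has full measure, is invariant.

We use two standard tools. The first is the forward–backward martingale estimate of Lyons and Zheng [13], and the second is a finite-time form of Mazur's inequality [14].

**Lemma 1** *Let $F,u$ be smooth on $U$, with $\partial F,u\in L^2(\rho)$, and suppose that $\mathcal AF=\partial^*u+\psi$. Then*

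$$\Big\|F(t)-F(0)-\int_0^t\psi(s)\,ds\Big\|\le\sqrt{2t}\,\Big(\sqrt\kappa\,\|\partial F\|+\frac{\|u\|}{\sqrt\kappa}\Big).$$

*Proof* Let $\phi$ be smooth on $U$ with $\partial\phi\in L^2$. By Itô's formula for the process and for its reversal, each of

$$\phi(t)-\phi(0)-\int_0^tL\phi\,ds,\qquad \phi(0)-\phi(t)-\int_0^tL^*\phi\,ds$$

has norm $\sqrt{2\kappa t}\,\|\partial\phi\|$. Their difference and their sum give

$$\Big\|\phi(t)-\phi(0)-\int_0^t\mathcal A\phi\,ds\Big\|\le\sqrt{2\kappa t}\,\|\partial\phi\|,\qquad\Big\|\int_0^t\partial^*\partial\phi\,ds\Big\|\le\sqrt{2t/\kappa}\,\|\partial\phi\|.$$

Apply the first inequality to $F$ and the second to $\phi=\int_0^\zeta u\,d\zeta'$. □

**Lemma 2** *Let $f,F\in L^2(\rho)$ with $\langle f\rangle=0$ and $|\langle f,F\rangle|\ge a\|f\|>0$. If $\|F(t)-F(0)\|\le a/2$ for $t\le T_0$, then $\operatorname{err}_f(T)\ge a^2/(4\|F\|^2)$ for $T\le T_0$. In particular $\tau(f)\ge a^2T_0/(4\|F\|^2)$.*

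*Proof* We may assume $\langle f,F\rangle>0$. For $t\le T_0$,

$$\mathbb E[f(t)F(0)]\ge\langle f,F\rangle-\|f\|\,\|F(t)-F(0)\|\ge a\|f\|/2.$$

Average over $t\in[0,T]$ and apply the Cauchy–Schwarz inequality. □

We shall also need the Wronskians $W_{kl}=\omega_kx_kp_l-\omega_lx_lp_k$, which satisfy

$$YW_{kl}=W_{kl},\qquad AW_{kl}=(\omega_k^2-\omega_l^2)\,p_kp_l .\tag{4}$$

## 3 Sampling Time and Frequency Spacing

**Theorem 1** *There is an absolute constant $c>0$, and for each $d\ge2$ a constant $C_d$, such that for all $n\ge2$, all $0<\omega_1<\dots<\omega_n$ and all $\mu,\sigma>0$,*

$$c\Big(\kappa+\frac1\delta\Big)\le\tau_2\le\tau_d\le C_d\Big[\kappa+\frac1\kappa\Big(\Lambda+\frac n{\omega_1}+\mu\omega_n\Big)^2\Big].$$

*Moreover $\tau(H_k)\ge c\kappa$ for every $k$.*

The upper bound involves no non-resonance condition of higher order. Near-coincidences such as $\omega_1+\omega_4\approx\omega_2+\omega_3$ are harmless for observables of any fixed degree. The bound rests on the following solution of a divergence equation.

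Use polar coordinates $p_k=r_k\cos\theta_k$, $x_k=r_k\sin\theta_k$, so that $A=\sum_k\omega_k\partial_{\theta_k}$. Let $\mathcal P_m$ be the span of the monomials $\prod_kr_k^{a_k}e^{\mathrm ia_k'\theta_k}$, with integers $0\le a_k\le m$ and $|a'_k|\le m$, in which at most $m$ factors differ from $1$. These functions are smooth on $U$, and $\mathcal P_m$ contains the polynomials of degree at most $m$.

**Proposition 1** *Let $f$ be a real polynomial in $(x,p)$ of degree at most $d$ with $\langle f\rangle=0$, and put $\Lambda'=\Lambda+n/\omega_1$. There are real $w,g\in\mathcal P_m$, with $m$ depending only on $d$, such that*

$$f=Y^*w-Ag,\qquad\|w\|\lesssim\|f\|,\qquad\|g\|+\|Yg\|\lesssim\Lambda'\|f\|.$$

We first collect some estimates that are uniform in $n$. In this section $m$ may increase from line to line, but it depends only on $d$. For an operator, $O(a)$ means that its norm on $\mathcal P_m$ is $\lesssim a$.

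Let $P_k$ denote integration over $z_k$, and let $Q_k=1-P_k$. Every $h\in\mathcal P_m$ has an orthogonal (Hoeffding) decomposition $h=\sum_{|I|\le m}h_I$ over sets $I$ of modes, with $Q_kh=\sum_{I\ni k}h_I$. Therefore $\sum_k\|Q_kh\|^2\le m\|h\|^2$. By duality, $\|\sum_kQ_kh_k\|^2\le m\sum_k\|h_k\|^2$ for $h_k\in\mathcal P_m$.

Let $\Gamma$ be a fixed operator on the span of the one-mode monomials, and let $\Gamma_k$ be its copy acting on $z_k$. On $\mathcal P_m$ it acts as a finite-dimensional map tensored with the identity, so $\Gamma_k=O(1)$. It follows that for $h,h_k\in\mathcal P_m$ and $c_k\in\mathbb C$,

$$\sum_k\|\Gamma_kh\|^2\lesssim\|h\|^2\qquad\text{if }\Gamma1=0,\tag{5}$$

$$\Big\|\sum_k\Gamma_kh_k\Big\|^2\lesssim\sum_k\|h_k\|^2\qquad\text{if all functions in the range of }\Gamma\text{ have mean zero},\tag{6}$$

$$\Big\|\sum_kc_k\Gamma_kh\Big\|^2\lesssim\sum_k|c_k|^2\,\|h\|^2\qquad\text{if }\langle\Gamma1\rangle=0.\tag{7}$$

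For (7), write $\Gamma_k=Q_k\Gamma_kP_k+\Gamma_kQ_k$ and use (6) and (5).

Now decompose $Y=\frac12E+Z$, where $E=\sum_kE_k$, $Z=\sum_{j=\pm1,\dots,\pm n}Z_j$, and

$$E_k=r_k\partial_{r_k},\qquad Z_{\pm k}=\tfrac14e^{\pm2\mathrm i\theta_k}(E_k\pm\mathrm i\partial_{\theta_k}).$$

Integration by parts gives

$$E_k^*=r_k^2-2-E_k,\qquad Z_{\pm k}^*=\tfrac14r_k^2e^{\mp2\mathrm i\theta_k}-Z_{\mp k}.$$

The vector fields $E_k,Z_j$ satisfy (5), and their adjoints satisfy (6). By (7), the operators $E,Z,Y$ and their adjoints are $O(\sqrt n)$.

The operator $A$ is skew-adjoint on $\mathcal P_m$ and is $O(\omega_n)$. Let $\Pi_\nu$ be the projection onto its eigenspace for $\mathrm i\nu$. We call $\nu$ a *frequency* of $h$ if $\Pi_\nu h\ne0$. The operators $E,E^*$ commute with $A$. With $\Omega_{\pm k}=\pm2\omega_k$, the operator $Z_j$ raises frequencies by $\Omega_j$, and $Z_j^*$ lowers them by $\Omega_j$.

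Since $Z_{\mp k}(r_k^2e^{\mp2\mathrm i\theta_k})=0$, we have $[Z_l,Z_j^*]=0$ for $l\ne j$. The remaining commutator $C_j=[Z_j,Z_j^*]$ acts on one mode, commutes with $A$, and satisfies $\langle C_j1\rangle=\|Z_j^*1\|^2=\frac12$.

Finally put $\delta_0=\min(\delta,\omega_1)$, so that the $\Omega_j$ are $2\delta_0$-separated and $1/\delta_0\le\Lambda'$. Let $\chi(s)=1/s$ for $|s|\ge\delta_0$, and $\chi(s)=0$ otherwise.

**Lemma 3** *If each of the families $(s_j)$ and $(s'_l)$ is $2\delta_0$-separated, then the matrix $(\chi(s_j-s'_l))$ has norm $\lesssim1/\delta_0$ on $\ell^2$, also for sequences with values in a Hilbert space.*

*Proof* Move each point to a nearest multiple of $\delta_0$. Points of one family remain distinct. Each entry changes by at most $C\delta_0/(\delta_0^2+(s_j-s'_l)^2)$, so by Schur's test the change has norm $\lesssim1/\delta_0$. The new matrix is $1/\delta_0$ times a submatrix of Hilbert's matrix $(1/(a-a'))_{a\ne a'\in\mathbb Z}$, whose norm is $\pi$ [4]. □

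*Proof of Proposition 1* Let $\|f\|=1$. We may work with complex functions and take real parts at the end.

*Step 1. We solve $f=Z^*w-Ag$ with $\|w\|\lesssim1$ and $\|g\|+\|Zg\|\lesssim\Lambda'$.*

Consider first a polynomial $\phi$ of mean zero in a single mode. Its angular average is a polynomial in $r^2$ of mean zero, hence a combination of the functions $r^{2a+2}-(2a+2)r^{2a}=E^*r^{2a}$. The rest of $\phi$ is a $\theta$-derivative. So $\phi=E^*\alpha+\partial_\theta\beta$, with $\alpha,\beta$ depending linearly on $\phi$. Equivalently,

$$\phi=Z_+^*v_++Z_-^*v_-,\qquad v_\pm=2e^{\pm2\mathrm i\theta}(\alpha\mp\mathrm i\beta).\tag{8}$$

Write $f=f'+f''$, where $f'$ carries the frequencies $|\nu|<\delta_0$. Then $f'$ is again a polynomial of mean zero and degree at most $d$. It is the orthogonal sum of the martingale differences $Q_kP_{k+1}\cdots P_nf'$. Applying (8) to the $k$-th difference in the variable $z_k$, we obtain

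$$f'=\sum_jZ_j^*v_j,\qquad\sum_j\|v_j\|^2\lesssim1 .$$

Project this identity onto the frequencies $|\nu|<\delta_0$. This allows us to assume that all frequencies of $v_j$ satisfy $|\nu-\Omega_j|<\delta_0$. These windows are disjoint, so $w=\sum_jv_j$ has $\|w\|\lesssim1$. Define

$$u_j=(A-\mathrm i\Omega_j)^{-1}(w-v_j)=-\mathrm i\sum_\nu\chi(\nu-\Omega_j)\Pi_\nu w,\qquad g_1=\sum_jZ_j^*u_j,\qquad g_2=-A^{-1}f''.$$

Since $AZ_j^*=Z_j^*(A-\mathrm i\Omega_j)$, we have $Ag_1=Z^*w-f'$. Thus $g=g_1+g_2$ solves the equation. From (6) and $\sum_j\chi(\nu-\Omega_j)^2\lesssim\delta_0^{-2}$ we get $\|g\|\lesssim1/\delta_0$.

To bound $Zg_2$, split $f''$ into pieces $f^a$, $a\in\mathbb Z$, with frequencies in $[a\delta_0,(a+1)\delta_0)$. For fixed $a$ the functions $Z_jA^{-1}f^a$ have disjoint sets of frequencies. Hence (5) gives

$$\|ZA^{-1}f^a\|\lesssim\frac{\|f^a\|}{(1+|a|)\delta_0}.$$

Summing over $a$ with the Cauchy–Schwarz inequality yields $\|Zg_2\|\lesssim1/\delta_0$.

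Next, the commutation relations give

$$Zg_1=\sum_jZ_j^*Zu_j+\sum_jC_ju_j.\tag{9}$$

For each $\lambda$,

$$\Pi_\lambda Zu_j=-\mathrm i\sum_l\chi(\lambda-\Omega_l-\Omega_j)\,\Pi_\lambda Z_lw.$$

Apply Lemma 3 for each $\lambda$, sum over $\lambda$, and use (5):

$$\sum_j\|Zu_j\|^2\lesssim\delta_0^{-2}\sum_l\|Z_lw\|^2\lesssim\delta_0^{-2}.$$

By (6), the first sum in (9) has norm $\lesssim1/\delta_0$.

The component of frequency $\nu$ of the second sum is $-\mathrm i\sum_j\chi(\nu-\Omega_j)C_j\Pi_\nu w$. By (7), applied to $C_j-\frac12$, its norm is

$$\lesssim\Big(\Big|\sum_j\chi(\nu-\Omega_j)\Big|+\frac1{\delta_0}\Big)\|\Pi_\nu w\|.$$

If $\Pi_\nu w\ne0$, then $|\nu-\Omega_l|<\delta_0$ for some $l=\pm k$. In that case $\sum_j\chi(\nu-\Omega_j)$ differs by at most $C/\delta_0$ from

$$\sum_{j\ne l}\frac1{\Omega_l-\Omega_j}=\pm\frac12\Big(X_k+\sum_{k'=1}^n\frac1{\omega_k+\omega_{k'}}\Big),$$

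which is at most $\Lambda'$ in modulus. Summing squares over $\nu$ completes Step 1.

*Step 2. We modify $g$ so that $Eg$ is also controlled.*

Put $D=E/(2\sqrt n)$, which is $O(1)$. We have

$$[E,E^*]=2\sum_kr_k^2,\qquad[Z,E]=0,\qquad[Z,E^*]=\sum_kr_k^2\cos2\theta_k.$$

So (7) gives $[D,D^*]=1+O(n^{-1/2})$ and $[Z,D^*]=O(1)$.

Fix $m$ with $g\in\mathcal P_m$. In $E=\sum_kP_kE_kQ_k+\sum_kQ_kE_kQ_k$, the second sum is $O(1)$ by (6) and (5). The first sum annihilates constants and lowers the number of modes on which a monomial depends. Consequently $D^{m+1}=O(n^{-1/2})$ on $\mathcal P_m$. Define

$$\Theta=\sum_{a=0}^m\frac{(-1)^a}{a!}(D^*)^aD^a .$$

Since $D(D^*)^a=(D^*)^aD+a(D^*)^{a-1}+O(n^{-1/2})$, the sum $D\Theta$ telescopes:

$$D\Theta=\frac{(-1)^m}{m!}(D^*)^mD^{m+1}+O(n^{-1/2})=O(n^{-1/2})\quad\text{on }\mathcal P_m.$$

Thus $\|E\Theta g\|\lesssim\|g\|$. Also $\Theta$ and $[Z,\Theta]$ are $O(1)$. Therefore

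$$\|\Theta g\|+\|Y\Theta g\|\lesssim\|g\|+\|Zg\|\lesssim\Lambda'.$$

Moreover $1-\Theta=E^*\Theta'$, where $\Theta'=O(n^{-1/2})$ commutes with $A$, and $\|Ag\|=\|Z^*w-f\|\lesssim\sqrt n$. Hence

$$f=Y^*w-A\Theta g+E^*v,\qquad v=-\tfrac12w-\Theta'Ag,\qquad\|v\|\lesssim1.$$

*Step 3. We remove the term $E^*v$.*

Write $v=v'+v''$, where $v'$ carries the frequencies $|\nu|<\omega_1$. Then

$$E^*v=Y^*(2v')+h,\qquad h=E^*v''-2Z^*v'.$$

All frequencies of $h$ satisfy $|\nu|\ge\omega_1$, and $\|h\|\lesssim\sqrt n$. So $g'=-A^{-1}h$ satisfies $\|g'\|\lesssim\sqrt n/\omega_1$ and $\|Yg'\|\lesssim n/\omega_1$. The pair $w+2v'$, $\Theta g+g'$ has the required properties. □

*Proof of Theorem 1* For the upper bound, let $\langle f\rangle=0$ and $\|f\|=1$. Take $w,g$ from Proposition 1 and put $F=g-\zeta w$. Using $Y^*=K-Y$, $\partial^*1=\xi$ and $\partial^*\zeta=\xi\zeta-1$, we find

$$\mathcal AF=\partial^*u-f,\qquad u=\zeta Yw-Yg-\mu Aw .$$

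Let $R=\Lambda'+\mu\omega_n$. We have $\|\zeta\|=\sqrt\mu$ and $\sqrt{\mu n}\le(\mu\omega_n\cdot n/\omega_1)^{1/2}\le R$. Hence $\|F\|+\|u\|\lesssim R$, while $\|\partial F\|=\|w\|\lesssim1$. Lemma 1 gives

$$\Big\|\int_0^Tf\,dt\Big\|\lesssim R+\sqrt T\Big(\sqrt\kappa+\frac R{\sqrt\kappa}\Big).$$

The left side is also at most $T$. Therefore

$$T\operatorname{err}_f(T)\lesssim\min(T,R^2/T)+\kappa+R^2/\kappa\lesssim\kappa+R^2/\kappa.$$

For the lower bounds, first note that $\mathcal AH_k=-\partial^*(p_k^2)$. Lemma 1 gives $\|H_k(t)-H_k(0)\|^2\le6t/\kappa$. Lemma 2 with $f=F=H_k-1$ then gives $\tau(H_k)\ge c\kappa$.

Next choose $k,l$ with $\omega_k-\omega_l=\delta$, and let $\phi(s)=\tanh(s/\eta)$ with $\eta>0$. By (4),

$$\frac d{dt}\phi(W_{kl})=\phi'(W_{kl})\big((\omega_k^2-\omega_l^2)p_kp_l-\xi W_{kl}\big).$$

Given $p$, the variable $W_{kl}$ is Gaussian with density at most $(\sqrt{2\pi}\,\omega_k|p_l|)^{-1}$. Since $\int\phi'=2$, the first term on the right has $L^1$ norm at most $2\delta$. The second tends to zero in $L^1$ as $\eta\to0$, by dominated convergence. Hence $F=\operatorname{sgn}W_{kl}$ satisfies

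$$\|F(t)-F(0)\|^2=2\,\mathbb E|F(t)-F(0)|\le4\delta t.$$

Also $\langle W_{kl},F\rangle\ge\omega_k\langle|x_kp_l|\rangle\gtrsim\|W_{kl}\|$. Lemma 2 gives $\tau(W_{kl})\ge c/\delta$. □

## 4 Optimal Tuning and Approximate Integrals

The sums $X_k$ in the upper bound cannot be dispensed with.

**Theorem 2** *Let $b>1$ and $d\ge2$, and suppose that $\omega_n\le b\,\omega_1$. Then $\tau_2\gtrsim\Lambda$ for all $\mu,\sigma>0$. If $\kappa=\Lambda$ and $\mu\le\Lambda/\omega_n$, then $\tau_d\lesssim\Lambda$. Thus*

$$\inf_{\mu,\sigma>0}\tau_d\asymp\frac1\delta+\max_k\Big|\sum_{l\ne k}\frac1{\omega_k-\omega_l}\Big|,$$

*with constants depending only on $b$ and $d$.*

For example, for equally spaced frequencies in $[1,2]$ the optimal time is of order $n\log n$, although $1/\delta=n-1$. If instead $\omega_k=3+h_k/\sqrt{2n}$, where the $h_k$ are the zeros of the $n$-th Hermite polynomial, the optimal time is of order $n$. This follows from the classical facts $|h_k|\le\sqrt{2n}$, $h_{k+1}-h_k\ge\pi/\sqrt{2n+1}$ and $\sum_{l\ne k}(h_k-h_l)^{-1}=h_k$ [19].

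The lower bound uses the quartic polynomials

$$G_k=\sum_{l\ne k}\frac{W_{kl}^2}{\omega_k^2-\omega_l^2}.$$

Expressions of this form occur in Uhlenbeck's integrals of the Neumann system [15] and in the Gaudin model [3]. By (4) and $AK=-2\sum_l\omega_lx_lp_l$, the small denominators disappear on differentiation:

$$YG_k=2G_k,\qquad AG_k=2\omega_kx_kp_k|p|^2+p_k^2\,AK.\tag{10}$$

Put $\mathcal A_1=\mathcal A+\xi$ and $\mathcal A_2=\mathcal A+2\xi$. Then $\mathcal A_2=A$ on functions of $(x,p)$ that are homogeneous of degree two in $p$, and

$$\mathcal A_2(\phi\phi')=\phi'\mathcal A_1\phi+\phi\,\mathcal A_1\phi',\qquad\mathcal A\Big(\frac\phi{\phi'}\Big)=\frac{\mathcal A_2\phi}{\phi'}-\frac{\phi\,\mathcal A_2\phi'}{\phi'^2}.\tag{11}$$

So the ratio of two functions that are nearly annihilated by $\mathcal A_2$ is a slow variable, however large $\xi$ may be.

From now on, $\phi=O(a)$ for a function $\phi$ means that for every finite $s$ its $L^s(\rho)$ norm is at most $C_{s,b}\,a$. We use freely that $\sum_lc_l\phi_l=O((\sum_lc_l^2)^{1/2})$ when the $\phi_l$ are independent, have mean zero and are $O(1)$. The following lemma controls denominators.

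**Lemma 4** *Let $S_0=\sum_ic_iW_{k_il_i}^2$, where the pairs $\{k_i,l_i\}$ are disjoint, $\omega_{k_i}\gtrsim1$, $0<c_i\le1/40$ and $\sum_ic_i=1$. Then $\langle S_0^{-10}\rangle\lesssim1$.*

*Proof* Given $p$, the variable $W_{kl}$ is Gaussian with variance at least $\omega_k^2p_l^2$. Hence $\langle|W_{k_il_i}|^{-1/2}\rangle\le C$. The arithmetic–geometric mean inequality, independence and Jensen's inequality give

$$\langle S_0^{-10}\rangle\le\prod_i\langle|W_{k_il_i}|^{-20c_i}\rangle\le\prod_iC^{40c_i}=C^{40}.\qquad\square$$

*Proof of Theorem 2* Since $(n-1)\delta\le b\omega_1$, we have $n/\omega_1\lesssim1/\delta$. The upper bound therefore follows from Theorem 1.

For the lower bound, rescale time so that $\omega_n=1$. Let $X=\max_k|X_k|$ and $\varepsilon=1/(\delta X)$. By Theorem 1 we may assume that $\kappa\le X$, and that $\varepsilon$ is smaller than a constant depending on $b$. Note that $n\lesssim1/\delta$, $1/n\le\varepsilon$ and $1/X\le\varepsilon$.

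*The numerator.* Put $N=|x|^2-n$ and

$$B_k=G_k+x_k^2|p|^2+2np_k^2+N\Big(p_k^2+\frac{x_k^2|p|^2}n\Big).$$

This is homogeneous of degree two in $p$. Using (10) and $AN=-AK$, we obtain

$$\mathcal A_2B_k=4\omega_kx_kp_kK+\frac1n\big[x_k^2(N-K)AK+2\omega_kx_kp_kNK\big].\tag{12}$$

Next let $V_k=x_kp_k/\omega_k$, $V=\sum_kV_k$ and

$$M_k=H_kH+\tfrac12\xi\,(H_kV+V_kH).$$

We have $\mathcal A_1H_k=-\frac12\xi AV_k$, $\mathcal A_1V_k=AV_k=p_k^2-x_k^2$ and $\mathcal A\xi=K/\mu$. The product rule in (11) gives

$$\mu\,\mathcal A_2M_k=\tfrac12K(H_kV+V_kH)-\tfrac14\mu\xi^2A(V_kV).\tag{13}$$

Define $J_k=B_k-8\mu\omega_k^2M_k/n$. The functions $K$, $N$, $AK$, $H-n$, $V$ and $AV$ are all $O(\sqrt n)$, and $\mu\xi^2=O(1)$. The terms of order $\sqrt n$ contributed by (12) and (13) combine to $4\omega_kx_kp_kK(1-H/n)=O(1)$. Hence, for all $\mu$,

$$\mathcal A_2J_k=O(1),\qquad\partial J_k=-\frac{4\omega_k^2}n(H_kV+V_kH)=O(1).\tag{14}$$

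We now find the size of $J_k$. Given $z_k$, the terms of $G_k$ are independent, with means

$$\omega_kH_k\Big(\frac1{\omega_k-\omega_l}+\frac1{\omega_k+\omega_l}\Big)-p_k^2 .$$

Since $\sum_{l\neq k}(\omega_k-\omega_l)^{-2}\lesssim\delta^{-2}$ and $n\lesssim1/\delta$, it follows that $B_k=\omega_kX_kH_k+O(1/\delta)$. Therefore

$$J_k=\omega_kR_kH_k+O\Big(\frac1\delta+\frac\mu{\sqrt n}+\sqrt\mu\Big),\qquad R_k=X_k-8\mu\omega_k .$$

Choose $k$ to maximize $|R_k|$, and call the maximum $R$. Since $X_1<0$, we have $R\ge8\mu/b$. It follows that $X\le R+8\mu\lesssim R$, and so

$$J_k/R=\pm\omega_kH_k+O(\sqrt\varepsilon).\tag{15}$$

*The denominator.* Let $\delta_l=\omega_{l+1}-\omega_l$. Let $I$ be the set of even or of odd indices in $\{1,\dots,n-1\}$, chosen so that

$$\Psi^2:=\sum_{l\in I}\delta_l^{-2}\ge\frac12\sum_{l=1}^{n-1}\delta_l^{-2}.$$

By Hölder's inequality, any $j$ of the gaps have sum at least $j^{3/2}/(\sqrt2\,\Psi)$. Since $\sum_jj^{-3/2}$ converges, $X\lesssim\Psi$. The weights $c_l=(\delta_l\Psi)^{-2}$, $l\in I$, thus sum to one and satisfy $c_l\lesssim\varepsilon^2$. Put

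$$S=\eta+\sum_{l\in I}c_lW_{l,l+1}^2,\qquad\eta=\min(\varepsilon,\sqrt\mu/\Psi).$$

The summands are independent. Hence $\langle S\rangle\asymp1$ and $S=\langle S\rangle+O(\varepsilon)$, and Lemma 4 gives $\langle S^{-10}\rangle\lesssim1$. By (4),

$$\mathcal A_2S=2\xi\eta+2\sum_{l\in I}c_l(\omega_l^2-\omega_{l+1}^2)W_{l,l+1}\,p_lp_{l+1}=O(1/\Psi),\tag{16}$$

because the summands are independent with mean zero and $\sum_lc_l^2\delta_l^2=\Psi^{-2}$.

*The ratio.* Let $F=J_k/(RS)$, a smooth function. From (11) and (14)–(16), Hölder's inequality gives

$$\|F\|\lesssim1,\qquad\|\mathcal AF\|+\|\partial F\|\lesssim\frac1X,\qquad\Big\|F\mp\frac{\omega_kH_k}{\langle S\rangle}\Big\|\lesssim\sqrt\varepsilon.$$

As $\varepsilon$ is small, $|\langle H_k-1,F\rangle|\gtrsim1$. Lemma 1, with $u=0$ and $\kappa\le X$, gives

$$\|F(t)-F(0)\|\lesssim t/X+\sqrt{t/X}.$$

By Lemma 2, $\tau(H_k)\gtrsim X$. Together with $\tau_2\gtrsim1/\delta$, this proves the theorem. □

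## 5 The Harmonic Chain

The clamped chain has potential energy $\frac12\sum_{i=0}^n(q_{i+1}-q_i)^2$ with $q_0=q_{n+1}=0$. Its frequencies are $\omega_k=2\sin\frac{\pi k}{2(n+1)}$.

**Theorem 3** *Consider the clamped chain, and let $d\ge2$ and $b>0$.*

*(i) For all $\mu,\sigma>0$ we have $\tau_2\gtrsim n^2$. If $\kappa=n^2$ and $\mu\le n^2$, then $\tau_d\lesssim n^2$.*

*(ii) If $n+\mu\le b\kappa$, then*

$$\tau(H_n)\asymp\tau_d\asymp\kappa+\frac{n^4}\kappa,$$

*with constants depending only on $b$ and $d$.*

### 5.1 Temperature Control

The conventional scaling takes $\mu$ proportional to $n$ and keeps the friction $\frac12\mu\sigma^2$ in (2) fixed. Suppose that $\mu=n$ and $\frac12\mu\sigma^2=1$, so that $\kappa=n$. By (ii), the energy of the highest mode has sampling time of order $n^3$.

The kinetic energy shows no sign of this. Lemma 1 with $F=\zeta$, $u=0$ and $\psi=K$ gives $\|\int_0^TK\,dt\|\le2\sqrt\mu+\sqrt{2\kappa T}$. Since $\|K\|^2=2n$ and $\operatorname{err}_K\le1$, we obtain

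$$\tau(K)\le\frac{2\kappa}n+2\sqrt{\frac\mu n}$$

for any frequencies and parameters. With the scaling above, the right side equals $4$.

For comparison, Langevin dynamics with unit friction treats the highest mode as a single damped oscillator with frequency in $[1,2]$. It therefore samples $H_n$ in a time bounded independently of $n$.

### 5.2 The Slow Variable

*Proof of Theorem 3* For $1\le i<j\le n$,

$$\omega_{n+1-i}-\omega_{n+1-j}=4\sin\frac{\pi(i+j)}{4(n+1)}\sin\frac{\pi(j-i)}{4(n+1)}\asymp\frac{j^2-i^2}{n^2}.\tag{17}$$

Hence $1/\delta\asymp\Lambda\asymp n/\omega_1\asymp n^2$. Theorem 1 now gives (i), the upper bound in (ii), and $\tau(H_n)\gtrsim\kappa$. It remains to prove $\tau(H_n)\gtrsim n^4/\kappa$. We may assume that $\kappa\le n^2$ and that $n$ is large, since otherwise $n^4/\kappa\lesssim\kappa$.

We correct $G_k$ in a different way, so that the error lies entirely in the range of $\partial^*$. Put

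$$\tilde J_k=G_k+p_k^2(2n-2-|p|^2)-4\omega_k\zeta x_kp_k .$$

Direct differentiation gives

$$\begin{aligned}
\mathcal A_2(p_k^2)&=-2\omega_kx_kp_k,\\
\mathcal A_2(p_k^2|p|^2)&=-2\omega_kx_kp_k|p|^2+p_k^2AK-2\xi p_k^2|p|^2,\\
\mathcal A_2(\zeta x_kp_k)&=(K+\xi\zeta)x_kp_k+\zeta\omega_k(p_k^2-x_k^2).
\end{aligned}$$

Combining these with (10), we obtain the exact identity

$$\mathcal A_2\tilde J_k=\partial^*u_k,\qquad u_k=2p_k^2|p|^2-4\mu\omega_k^2(p_k^2-x_k^2)-4\omega_k\zeta x_kp_k .\tag{18}$$

Since $n+\mu\lesssim\kappa\le n^2$, we have

$$u_k=O(\kappa),\qquad\partial\tilde J_k=O(1),\qquad\tilde J_k-G_k=O(n).$$

Let $I=\{n-39,\dots,n\}$, and define

$$y=\frac{\tilde J_n}{n^2},\qquad s=\frac1{n^2}\sum_{k\in I}\tilde J_k,\qquad y_0=\frac{G_n}{n^2},\qquad s_0=\frac1{n^2}\sum_{k\in I}G_k.$$

By (17), $y_0$ and $s_0$ are $O(1)$, while $y-y_0$ and $s-s_0$ are $O(1/n)$. All terms of $G_n$ are nonnegative, so $y_0\gtrsim W_{n,n-1}^2$. In $s_0$ the terms with both indices in $I$ cancel, and so

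$$s_0=\frac1{n^2}\sum_{k\in I,\ l\notin I}\frac{W_{kl}^2}{\omega_k^2-\omega_l^2}\gtrsim\sum_{k\in I}W_{k,k-40}^2.\tag{19}$$

Lemma 4 gives $\langle s_0^{-10}\rangle\lesssim1$. Put $\varrho=(s^2+n^{-2})^{1/2}$. Then $s_0\le\varrho\,(1+n|s-s_0|)$, and hence $\langle\varrho^{-9}\rangle\lesssim1$.

Our slow variable is $F=y/\varrho$, which satisfies $\|F\|\lesssim1$. Regard it as a function of $(y,s)$, with partial derivatives $F_y,F_s$, and put $F_0=-2y/\varrho^3$. Since $yF_y+sF_s=n^{-2}y/\varrho^3$, the chain rule and (18) give

$$\mathcal AF=\frac1{n^2}\Big(F_y\,\partial^*u_n+F_s\,\partial^*\sum_{k\in I}u_k+F_0\,\partial^*1\Big).$$

The coefficients $F_y,F_s,F_0$ and their first derivatives in $(y,s)$ are bounded by $C(1+|y|)(1+\varrho^{-4})$. Also $\partial y$ and $\partial s$ are $O(n^{-2})$. Using $\phi\,\partial^*v=\partial^*(\phi v)+v\,\partial\phi$ and Hölder's inequality, we conclude that $\mathcal AF=\partial^*u+\psi$ with

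$$\|u\|\lesssim\frac\kappa{n^2},\qquad\|\psi\|\lesssim\frac\kappa{n^4},\qquad\|\partial F\|\lesssim\frac1{n^2}.$$

By Lemma 1,

$$\|F(t)-F(0)\|\lesssim\Big(\frac{\kappa t}{n^4}\Big)^{1/2}+\frac{\kappa t}{n^4}.\tag{20}$$

Finally we show that $F$ is correlated with $H_n$. Since $|\varrho-s_0|\le|s-s_0|+1/n$, we have $\|F-y_0/s_0\|\lesssim1/n$. Let $s_1$ be the part of the double sum in (19) with $k\ne n$. It does not depend on $z_n$, and $s_1\gtrsim W_{n-2,n-42}^2$. Both $y_0$ and $s_0-s_1$ are homogeneous of degree two in $z_n$, so

$$E_n(y_0/s_0)=2y_0s_1/s_0^2.$$

Since $E_n^*1=2(H_n-1)$, the Cauchy–Schwarz inequality gives

$$\langle H_n-1,\,y_0/s_0\rangle=\Big\langle\frac{y_0s_1}{s_0^2}\Big\rangle\ge\frac{\langle\sqrt{y_0s_1}\rangle^2}{\langle s_0^2\rangle}\gtrsim\langle|W_{n,n-1}|\rangle^2\,\langle|W_{n-2,n-42}|\rangle^2\gtrsim1.$$

Thus $\langle H_n-1,F\rangle\gtrsim1$ for large $n$. Lemma 2 and (20) yield $\tau(H_n)\gtrsim n^4/\kappa$. □

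## 6 Conclusion

The non-resonance condition of [11] has a quantitative form. For harmonic systems with a bounded frequency ratio, and polynomial observables of fixed degree at least two, the best sampling time of the gentle thermostat is of order $\Lambda$. It is attained by choosing $\frac12\mu^2\sigma^2=\Lambda$ and $\mu\le\Lambda/\omega_n$. On the clamped chain no tuning does better than order $n^2$, and the conventional one gives order $n^3$. Rapid convergence of the kinetic energy is therefore not evidence that the individual modes have been sampled.

Several questions are not settled here. For the chain with $\mu$ and $\sigma$ fixed as $n\to\infty$, our bounds only place $\tau_d$ between orders $n^2$ and $n^4$. The constants depend on the degree $d$, so the upper bounds do not give a spectral gap in $L^2(\rho)$. We have also not treated anharmonic forces, the skew-symmetric coupling allowed in [11], or the deterministic limit $\sigma=0$ of Nosé and Hoover [7, 16], which is known to be non-ergodic for a single oscillator with large $\mu$ [8]. Finally, it would be interesting to know whether the same slow variables limit other global thermostats, such as stochastic velocity rescaling [5].

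## References

1. Becker, S., Menegaki, A.: The optimal spectral gap for regular and disordered harmonic networks of oscillators. J. Funct. Anal. **284** (2023)
2. Frank, J., Gottwald, G.A.: The Langevin limit of the Nosé-Hoover-Langevin thermostat. J. Stat. Phys. **143**, 715–724 (2011)
3. Gaudin, M.: Diagonalisation d'une classe d'hamiltoniens de spin. J. Physique **37**, 1087–1098 (1976)
4. Hardy, G.H., Littlewood, J.E., Pólya, G.: *Inequalities*, 2nd edn. Cambridge University Press, Cambridge (1952)
5. Bussi, G., Donadio, D., Parrinello, M.: Canonical sampling through velocity rescaling. J. Chem. Phys. **126**, 014101 (2007)
6. Herzog, D.P.: Exponential relaxation of the Nosé-Hoover equation under Brownian heating. arXiv:1804.05153 (2018)
7. Hoover, W.G.: Canonical dynamics: equilibrium phase-space distributions. Phys. Rev. A **31**, 1695–1697 (1985)
8. Legoll, F., Luskin, M., Moeckel, R.: Non-ergodicity of the Nosé-Hoover thermostatted harmonic oscillator. Arch. Ration. Mech. Anal. **184**, 449–463 (2007)
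9. Legoll, F., Luskin, M., Moeckel, R.: Non-ergodicity of Nosé-Hoover dynamics. Nonlinearity **22**, 1673–1694 (2009)
10. Leimkuhler, B., Noorizadeh, E., Penrose, O.: Comparing the efficiencies of stochastic isothermal molecular dynamics methods. J. Stat. Phys. **143**, 921–942 (2011)
11. Leimkuhler, B., Noorizadeh, E., Theil, F.: A gentle stochastic thermostat for molecular dynamics. J. Stat. Phys. **135**, 261–277 (2009)
12. Leimkuhler, B., Sachs, M., Stoltz, G.: Hypocoercivity properties of adaptive Langevin dynamics. SIAM J. Appl. Math. **80**, 1197–1222 (2020)
13. Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque **157–158**, 249–271 (1988)
14. Mazur, P.: Non-ergodicity of phase functions in certain systems. Physica **43**, 533–545 (1969)
15. Moser, J.: Geometry of quadrics and spectral theory. In: *The Chern Symposium 1979*, pp. 147–188. Springer, New York (1980)
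16. Nosé, S.: A unified formulation of the constant temperature molecular dynamics methods. J. Chem. Phys. **81**, 511–519 (1984)
17. Samoletov, A.A., Dettmann, C.P., Chaplain, M.A.J.: Thermostats for "slow" configurational modes. J. Stat. Phys. **128**, 1321–1336 (2007)
18. Skeel, R.D., Hartmann, C.: Choice of damping coefficient in Langevin dynamics. Eur. Phys. J. B **94**, 178 (2021)
19. Szegő, G.: *Orthogonal Polynomials*, 4th edn., Chap. VI. American Mathematical Society, Providence (1975)
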